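# THE CHVÁTAL RANK OF THE LINEAR ORDERING PROBLEM

Claude

*Autonomous unpublished manuscript*

Let $R_n$ be the relaxation of the linear ordering polytope on $n$ nodes given by the trivial inequalities and the 3-dicycle inequalities. We show that $O(n^{3/2}\min\{b,n^2\})$ rounds of Chvátal–Gomory cuts, applied to $R_n$, solve every linear ordering problem with $b$-bit integer weights. This bound is best possible up to a constant factor when $b$ is fixed, and also when $b\ge C\log n$ for an absolute constant $C$. In particular, almost every tournament needs $\Theta(n^{3/2})$ rounds, and the Chvátal rank of $R_n$ is $\Theta(n^{7/2})$. The rank keeps this order if all valid inequalities with 0/1 coefficients, including those of fences and Möbius ladders, are added first.

*Key words:* Linear Ordering Polytope, Chvátal Rank, Cutting Planes, Tournaments, Fences.

## 1. Introduction and notation

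Grötschel, Jünger and Reinelt (1985) proved that the trivial, 3-dicycle and simple fence inequalities, and many Möbius ladder inequalities, define facets of the linear ordering polytope. They intended these for use in a cutting plane method, and they pointed out that their list is incomplete. Our objective is to measure how much is missing. We ask how many rounds of cutting planes are needed to get from this list to the optimum of a given problem, and to the polytope itself.

Let $V=\{1,\dots,n\}$ and $d=\binom n2$. The incidence vector $x^\pi$ of a linear ordering $\pi=\langle i_1,\dots,i_n\rangle$ has $x_{ij}=1$ if $i$ precedes $j$, written $i\prec j$, and $x_{ij}=0$ otherwise. We keep only the coordinates with $i<j$ and read $x_{ji}$ as $1-x_{ij}$. The *linear ordering polytope* $P^n_{\rm LO}\subseteq\mathbb R^d$ is the convex hull of the vectors $x^\pi$. It is full-dimensional and is the integer hull of the polytope $R_n$ defined by

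$$0\le x_{ij}\le 1,\qquad x_{ij}+x_{jk}+x_{ki}\le 2\qquad (i,j,k \text{ distinct}). \tag{1.1}$$

A vector $a\in\mathbb R^d$ is extended by $a_{ji}=-a_{ij}$, and $a(I,J)$ denotes $\sum_{i\in I,j\in J}a_{ij}$. Up to a constant, arc weights $c_{ij}$ give the objective $a^Tx$ with $a_{ij}=c_{ij}-c_{ji}$. We call $a$ a *$b$-bit vector* if it is integral and $\|a\|_\infty<2^b$. Unweighted digraphs give 1-bit vectors, and tournaments correspond to the vectors in $\{-1,1\}^d$.

The *closure* of a rational polytope $Q$ is

$$Q'=\{x \mid a^Tx\le\lfloor \max\nolimits_{y\in Q}a^Ty\rfloor\ \text{ for all } a\in\mathbb Z^d\},$$

and $Q^{(t)}$ is the result of $t$ such rounds, cf. Chvátal (1973). Let $P^n_{\rm LO}\subseteq Q\subseteq R_n$. We say that $Q$ *solves* $a$ if $a^Tx$ has the same maximum over $Q$ as over $P^n_{\rm LO}$. The *rank of $a$* with respect to $Q$ is the least $t$ such that $Q^{(t)}$ solves $a$. If no $Q$ is named, we mean $R_n$. The *Chvátal rank* of $Q$ is the least $t$ with $Q^{(t)}=P^n_{\rm LO}$.

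The usual Möbius ladder inequalities arise in one round, see Caprara and Fischetti (1996) and Fiorini (2006a). Newman and Vempala (2001) showed that fences do not improve the worst-case integrality gap. Chvátal, Cook and Hartmann (1989) proved that the rank is unbounded for many classical relaxations, including that of the acyclic subgraph problem, but their lower bounds do not exceed the dimension. For arbitrary polytopes in $[0,1]^d$, the first polynomial upper bound is due to Bockmayr, Eisenbrand, Hartmann and Schulz (1999). Eisenbrand and Schulz (2003) improved it to $O(d^2\log d)$, and Del Pia (2026) to $O(d^2)$. This matches examples that Rothvoß and Sanità (2017) constructed for the purpose, and it gives $O(n^4)$ for $R_n$.

In Section 3 we prove that every $b$-bit vector has rank $O(n^{3/2}\min\{b,n^2\})$. In Section 4 we prove matching lower bounds for fixed $b$ and for $b\ge C\log n$. Hence the Chvátal rank of $R_n$ is $\Theta(d^{7/4})$. The results are collected in Theorem (4.13). Throughout, $\log$ has base 2 and all implied constants are absolute.

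## 2. Closures, the ordering norm

We need two facts from Schrijver (1980). If $Q$ is a rational polytope, then so is $Q'$, and

$$G'=Q'\cap G\quad\text{for every face } G \text{ of } Q. \tag{2.1}$$

Let $o=(\frac12,\dots,\frac12)$. For an ordering $\pi$ we have

$$a^T(x^\pi-o)=\tfrac12\sum_{i\prec j}a_{ij}. \tag{2.2}$$

Reversing $\pi$ changes the sign, so $P^n_{\rm LO}$ is symmetric about $o$. Put

$$h_Q(a)=\max_{x\in Q}a^T(x-o),\qquad \|a\|=\max_\pi a^T(x^\pi-o).$$

Then $\|\cdot\|$ is a norm, $h_Q$ is sublinear, and $Q$ solves $a$ exactly if $h_Q(a)=\|a\|$. For $S\subseteq V$, let $a[S]$ agree with $a$ on pairs in $S$ and be zero elsewhere.

**(2.3) Lemma.** (a) *$\|a[S]\|\le\|a\|$ for all $a\in\mathbb R^d$ and $S\subseteq V$.*

(b) *If $a$ is integral, then $\|a\|_1\le 64\|a\|^{4/3}$.*

**Proof.** (a) Order $S$ optimally. Either append the other nodes in some order, or put them in front in the reverse order. The two values of (2.2) have mean $\|a[S]\|$.

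(b) Let $I,J$ be disjoint. Take an ordering of $I\cup J$ with $I$ first, and a second one obtained by reversing it inside $I$ and inside $J$. Averaging and (a) give $|a(I,J)|\le 2\|a\|$.

Choose a partition $V=U\cup W$ such that the pairs in $U\times W$ carry at least half of $\|a\|_1$. For all signs $\epsilon_i=\pm1$ we obtain $|\sum_{u\in U,w\in W} a_{uw}\epsilon_u\epsilon_w|\le 8\|a\|$. The inequality of Littlewood (1930), with its best constant, says that $(\sum|a_{uw}|^{4/3})^{3/4}$ is at most $\sqrt2$ times the maximum of this bilinear form. Since $|z|\le|z|^{4/3}$ for integers $z$, we get $\|a\|_1\le 2(8\sqrt2\,\|a\|)^{4/3}$. □

The next proof uses the halving argument of Fernandez de la Vega (1983).

**(2.4) Lemma.** *Let $\xi\in[-1,1]^d$ be a random vector whose entries are independent, have mean zero and have variance at most $\omega^2$. Then $\mathbb E\|\xi\|=O(\omega n^{3/2}+n\log^2 n)$.*

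**Proof.** Number the positions of an ordering by binary words of length $\lceil\log n\rceil$. A pair of positions has *level* $l$ if the two words first differ in digit $l$. There are at most $n^22^{-l}$ such pairs. Their contribution to (2.2) depends only on the first $l$ digits of the position of each node. It is therefore one of at most $2^{ln}$ random sums.

Suppose each of $N$ random variables is a sum of independent centred terms in $[-1,1]$ and has variance at most $D$. By Bernstein's inequality their expected maximum is at most $\sqrt{2D\ln N}+\frac13\ln N$, see Boucheron, Lugosi and Massart (2013, Chapter 2). So level $l$ contributes $O(\omega n^{3/2}\sqrt{l2^{-l}}+ln)$. Now sum over $l$. □

We fix $\gamma=C_1n^{3/2}$, with $C_1\ge1$ so large that $\mathbb E\|\xi\|\le\gamma/2$ for every $\xi$ as in (2.4). Round the entries of a real vector up or down independently and without bias. This shows:

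$$\text{every } a\in\mathbb R^d \text{ has a rounding } \bar a\in\mathbb Z^d \text{ with } \|a-\bar a\|\le\gamma . \tag{2.5}$$

## 3. Upper bounds for the rank

Our first lemma adapts the induction over faces used by Bockmayr et al. (1999) and by Eisenbrand and Schulz (2003). For orderings, the dimension can be replaced by the number of comparisons needed for sorting. Put $s=n\lceil\log n\rceil+1$.

**(3.1) Sorting Lemma.** *Let $Q$ be a rational polytope with $P^n_{\rm LO}\subseteq Q\subseteq R_n$. If $a$ is integral and $h_Q(a)\le\|a\|+g$, then $a$ has rank at most $2(g+s)$ with respect to $Q$.*

**Proof.** Merge sort gives a comparison tree of height at most $s-1$. Each node $\nu$ of this tree defines a face $F_\nu$ of the unit cube by fixing the variables compared so far. By (1.1), $x_{ij}=x_{jk}=1$ implies $x_{ik}=1$. Hence $R_n\cap F_\nu\subseteq P^n_{\rm LO}$ if $\nu$ is a leaf.

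Let $\beta=\max_\pi a^Tx^\pi$. We claim that if $\nu$ has height $l$ and $0\le j\le\lceil g\rceil$, then

$$a^Tx\le\beta+\lceil g\rceil-j\quad\text{on } Q^{(2l+2j)}\cap F_\nu .$$

This is clear for $l=0$ and for $j=0$. Otherwise put $t=2l+2j-2$ and $\kappa=\beta+\lceil g\rceil-j+1$. By induction on $l+j$ we have $a^Tx\le\kappa$ on $Q^{(t)}\cap F_\nu$. We also have $a^Tx\le\kappa-1$ at those points of this set where the variable compared at $\nu$ is 0 or 1.

That variable thus lies strictly between 0 and 1 on the face $G=\{x\in Q^{(t)}\cap F_\nu\mid a^Tx=\kappa\}$. So $G'=\emptyset$, and (2.1) gives $a^Tx<\kappa$ on $Q^{(t+1)}\cap F_\nu$. A second use of (2.1) gives $a^Tx\le\kappa-1$ on $Q^{(t+2)}\cap F_\nu$. This proves the claim, which we apply to the root with $j=\lceil g\rceil$. □

**(3.2) Lemma.** *There is $t_n=O(n^{3/2})$ such that $Q=R_n^{(t_n)}$ satisfies $h_Q(a)\le2\|a\|$ for all $a\in\mathbb R^d$.*

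**Proof.** We define $t_n$ recursively and keep it nondecreasing, starting with $t_2=0$. For $n\ge3$, split $V$ into three nearly equal parts $V_1,V_2,V_3$. Any two of them together have at most $n'=\lceil 2n/3\rceil\le 4n/5$ nodes, and

$$a=\sum_{i<j}a[V_i\cup V_j]-\sum_i a[V_i].$$

Every derivation of cuts on a subset of the nodes remains a derivation on $V$ when zero coefficients are added. By induction and (2.3)(a), the polytope $Q_0=R_n^{(t_{n'})}$ therefore satisfies $h_{Q_0}(a)\le12\|a\|$ for all $a$.

Scale $a\ne0$ so that $\|a\|=13\gamma$, and take $\bar a$ from (2.5). Then $h_{Q_0}(\bar a)-\|\bar a\|\le 11\cdot14\gamma$. By (3.1), the polytope $Q$ obtained after $\lceil 2(154\gamma+s)\rceil$ further rounds solves $\bar a$. Hence

$$h_Q(a)\le\|\bar a\|+12\|a-\bar a\|\le26\gamma=2\|a\|.$$

So we can take $t_n=t_{n'}+O(n^{3/2})$, and the resulting sum is geometric. □

**(3.3) Lemma.** *Let $a$ be integral. Let $\lambda_0,\dots,\lambda_N$ be positive numbers with $\lambda_{j+1}\le4\lambda_j$ and $\lambda_N=1$. Let $a^0=0,a^1,\dots,a^N=a$ be integral vectors with $\|a^j-\lambda_ja\|\le e_j$. Then the rank of $a$ is at most $t_n+30\sum_je_j+2Ns$.*

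**Proof.** Suppose that $Q=R_n^{(t)}$ solves $a^j$, where $t\ge t_n$. Put $\rho=\lambda_{j+1}/\lambda_j$ and $r=a^{j+1}-\rho a^j$. Then $\|r\|\le e_{j+1}+4e_j$, and (3.2) gives

$$h_Q(a^{j+1})\le\rho\|a^j\|+2\|r\|\le\|a^{j+1}\|+3\|r\|.$$

By (3.1), at most $6\|r\|+2s$ further rounds solve $a^{j+1}$. Sum over $j$. □

**(3.4) Theorem.** *For $b\ge1$, every $b$-bit vector has rank $O(bn^{3/2})$.*

**Proof.** Put $N=b+\lceil2\log n\rceil$ and $\lambda_j=2^{j-N}$. Then $\|\lambda_0a\|\le1$. Unbiased rounding of $\lambda_ja$ produces errors of variance at most $\omega_j^2=\min\{1,2^b\lambda_j\}$. By (2.4) we can choose $a^j$ with $e_j=O(\omega_jn^{3/2}+n\log^2n)$. Since $\sum_{j<N}\omega_j\le b+4$, the theorem follows from (3.3). □

The determinant bound for facet normals is $b=O(n^2\log n)$, so (3.4) leaves a logarithm to be removed. Rothvoß and Sanità (2017) suggested simultaneous approximation as a way to improve such upper bounds, and Del Pia (2026) removed the corresponding logarithm for general polytopes. We need an argument of this kind for the ordering norm.

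**(3.5) Theorem.** *The Chvátal rank of $R_n$ is $O(n^{7/2})$.*

**Proof.** It suffices to bound the rank of each facet normal $a$. By Cramer's rule we may take $a$ integral with $\|a\|\le2^N$, where $N=O(n^2\log n)$. Put $\lambda_0=2^{-N}$. For $0<j<N$ choose $\lambda_j\in[2^{j-N},2^{j+1-N}]$ and $a^j\in\mathbb Z^d$ so that $e_j=\|a^j-\lambda_ja\|$ is as small as possible. By (2.5), $e_j\le\gamma$. We claim that for $0<\theta\le1$,

$$|\{j\mid 0<j<N,\ e_j>\theta\gamma\}|\le3\,(1+d\log(1/\theta)). \tag{3.6}$$

By the choice of $\gamma$ and Markov's inequality, the set

$$K=\{r\in[-\theta/2,\theta/2]^d\mid\|r\|\le\theta\gamma/2\}$$

has volume at least $\theta^d/2$.

Suppose that $k$ of the indices counted in (3.6) are congruent modulo 3. Consider the $2^k$ subset sums $\mu$ of the corresponding numbers $\frac32\cdot2^{j-N}$. The absolute difference of two of these sums lies in $[\frac97\cdot 2^{j-N},\frac{12}7\cdot 2^{j-N}]$, where $j$ is the largest index at which the subsets differ. Since $e_j>\theta\gamma$, the sets $K+\mu a$ are pairwise disjoint in the torus $\mathbb R^d/\mathbb Z^d$. Thus $2^k\theta^d/2\le1$, which proves (3.6).

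Integrating (3.6) over $\theta$ gives $\sum_je_j=O(d\gamma)=O(n^{7/2})$. Also $Ns=O(n^3\log^2n)$. Now apply (3.3). □

## 4. Lower bounds for the rank

We follow a point that approaches $P^n_{\rm LO}$ along a line. The method goes back to Chvátal, Cook and Hartmann (1989). The form below is essentially that of Rothvoß and Sanità (2017), who linked it to Diophantine approximation. Given $x^0\in P^n_{\rm LO}$, the *slack* of $a$ at $x^0$ is

$$\sigma(a)=\|a\|-a^T(x^0-o)\ge0.$$

**(4.1) Lemma.** *Let $v\in\mathbb R^d$, $\Gamma\ge2$ and $0<\varepsilon_1<\varepsilon_0$. Suppose that*

$$\sigma(a)<\varepsilon\, a^Tv<\Gamma$$

*holds for no $a\in\mathbb Z^d$ and no $\varepsilon\in[\varepsilon_1,\varepsilon_0]$. If a rational polytope $Q\supseteq P^n_{\rm LO}$ contains $x^0+\varepsilon_0v$, then $x^0+\varepsilon_1v\in Q^{(t)}$ for all $t\le\frac\Gamma2\ln(\varepsilon_0/\varepsilon_1)$.*

**Proof.** Suppose that the current closure contains $x^0+\varepsilon v$, where $\varepsilon\in[\varepsilon_1,\varepsilon_0]$. Assume that a cut with normal $a$ removes $x^0+(1-1/\Gamma)\varepsilon v$. The cut is valid for $P^n_{\rm LO}$, so $\sigma(a)<\varepsilon a^Tv$. Rounding lowers the right-hand side by less than 1, so $\varepsilon a^Tv/\Gamma<1$. This contradicts the hypothesis.

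Hence each round shrinks $\varepsilon$ by at most the factor $1-1/\Gamma\ge e^{-2/\Gamma}$. Every closure is convex and contains $x^0$, so the lemma follows. □

**(4.2) Theorem.** *For $t\ge1$, the polytope $R_n^{(t)}$ contains every $x$ with $\|x-o\|_\infty\le1/(200\,t^{1/3})$. For large $n$, all but a fraction $e^{-n}$ of the tournaments on $V$ have rank $\Omega(n^{3/2})$.*

**Proof.** Let $\|v\|_\infty\le1$ and put

$$x^0=o,\qquad \varepsilon_1=\frac1{200\,t^{1/3}},\qquad \varepsilon_0=2\varepsilon_1,\qquad \Gamma=(128\varepsilon_1)^{-3}.$$

Then $\Gamma>3t$ and $o+\varepsilon_0v\in R_n$. If $a$ is integral and $\|a\|<\varepsilon a^Tv$ with $0<\varepsilon\le\varepsilon_0$, then (2.3)(b) gives $\|a\|<128\varepsilon_1\|a\|^{4/3}$. Thus $\sigma(a)=\|a\|>\Gamma$, and (4.1) yields the first assertion.

Let $a\in\{-1,1\}^d$ be random. Changing one entry changes $\|a\|$ by at most 1. By the bounded differences inequality, $\|a\|>\gamma$ has probability at most $\exp(-\gamma^2/(2d))\le e^{-n}$. Taking $v=a$, we see that $R_n^{(t)}$ does not solve a tournament with $\|a\|\le\gamma$ as long as $t<(d/(200\gamma))^3$. □

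To multiply this bound by the number of bits, we need an objective whose integral approximations have slack of order $n^{3/2}$ over a long range of scales. We first treat the arithmetic and then transfer it to $P^n_{\rm LO}$.

For $y=(y_0,\dots,y_{L-1})\in\mathbb Z^L$ put $\operatorname{df}(y)=\sum_{j<L-1}|y_{j+1}-2y_j|$. For an integer $0\le q<2^L$, let $y[q]$ be the sum of the $y_j$ for which $2^j$ occurs in the binary expansion of $q$. Let $\eta=1/400$.

**(4.3) Lemma.** *Let $L$ be large and $1\le k\le L$. There are integers $0<p_i<2^L$ and $0\le q_i<2^L$, $i=1,\dots,k$, with the following property. If $y^0,\dots,y^k\in\mathbb Z^L$ satisfy*

$$\sum_{i=0}^k\operatorname{df}(y^i)\le\eta kL,\qquad \big|y^i[p_i]+y^0[q_i]\big|\le2^{\eta L}\quad(i=1,\dots,k), \tag{4.4}$$

*then $|y^0_0|\le\operatorname{df}(y^0)$ or $|y^0_0|>2^{\eta kL}$.*

**Proof.** Choose all numbers independently. Take $q_i$ uniformly, and take $p_i$ uniformly among the primes in $[2^{L-1},2^L)$. There are at least $2^L/(4L)$ such primes.

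Since $\sum_{z\in\mathbb Z}2^{-8|z|}=257/255<2^{1/80}$, at most $2^{8R+L/80}$ vectors in $\mathbb Z^{L-1}$ have 1-norm at most $R$. So there are at most $3\cdot2^{0.035kL}$ sequences $y^0$ with

$$\operatorname{df}(y^0)\le\eta kL,\qquad\operatorname{df}(y^0)<|y_0^0|\le2^{\eta kL}.$$

Fix one of them. For every $j$ the number

$$y^0_j-\sum_{l<j}y^0_l=y^0_0+\sum_{l<j}(y^0_{l+1}-2y^0_l)$$

has the sign of $y^0_0$. Hence the $2^L$ sums $y^0[q]$ are distinct. Their differences have absolute value at most $2^{L+1+\eta kL}$, so each nonzero difference is divisible by at most $2L$ of our primes.

Call $i$ *weak* if some $y\in\mathbb Z^L$ with $\operatorname{df}(y)\le2\eta L$ satisfies $y[p_i]+y^0[q_i]=e$ with $|e|\le2^{\eta L}$. Write $y_j=2^jy_0+z_j$. The sequence $z$ is determined by the differences $y_{j+1}-2y_j$, and we obtain

$$p_i\ \text{ divides }\ y^0[q_i]+z[p_i]-e. \tag{4.5}$$

Fix $z$ and $e$, and let $q_i'$ be an independent copy of $q_i$. By the Cauchy–Schwarz inequality, the square of the probability of (4.5) is at most the probability that (4.5) holds for both $q_i$ and $q_i'$. In that event $p_i$ divides $y^0[q_i]-y^0[q_i']$, which has probability at most $2^{-L}+8L^22^{-L}$. Summing over $z$ and $e$, we find that $i$ is weak with probability at most

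$$2^{16\eta L+L/80}\cdot3\cdot2^{\eta L}\cdot3L2^{-L/2}\le2^{-0.4L}.$$

If $y^0$ extends to a solution of (4.4), then at least $k/2$ indices are weak. By independence this has probability at most $2^k2^{-0.2kL}$. The sum over all $y^0$ is less than 1, so a suitable choice exists. □

Let $U,W\subseteq V$ be disjoint, and let $M$ be an integral matrix with rows $U$ and columns $W$. A *test* consists of a family $\mathcal I$ of disjoint nonempty subsets of $U$ and a family $\mathcal J$ of disjoint nonempty subsets of $W$, such that the sum $M(I,J)$ is zero for all $I\in\mathcal I$, $J\in\mathcal J$. The members of the two families are the *blocks* of the test. A test is *fine* if $\mathcal I$ consists of singletons. The *error* of $a\in\mathbb R^d$ in a test is $\sum_{I,J}|a(I,J)|$.

Fiorini (2006b) and Maksimenko (2017) have transferred other 0/1 polytopes and their facets to acyclic subgraph and linear ordering polytopes. We need a construction that also controls the slack of every objective. It uses two coupled fences to select a test.

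**(4.6) Proposition.** *Let $T\ge6$ tests $(\mathcal I_\tau,\mathcal J_\tau)$ be given, of which the first six are fine. Let $E_\tau(a)$ be the error of $a$ in test $\tau$, and let $N=\sum_\tau(|\mathcal I_\tau|+|\mathcal J_\tau|)$. If $n\ge|U|+|W|+3+4T+2N$, there are $x^0\in P^n_{\rm LO}$ and $a^*\in\mathbb Z^d$ such that:*

(a) *$\sigma(a^*)=0$, $a^*$ agrees with $M$ on $U\times W$, and $\|a^*\|_\infty\le3n^3\max|M_{uw}|$;*

(b) *every $a\in\mathbb R^d$ satisfies*

$$\sum_{\tau\le6}E_\tau(a)\le42\sqrt n\,\sigma(a),\qquad\sum_{\tau\le T}E_\tau(a)\le42n^2\sigma(a).$$

**Proof.** Outside $U\cup W$ choose nodes $z_1,z_2,z_3$, and nodes $e_\tau,e'_\tau,f_\tau,f'_\tau$ for each test. For each test and each of its blocks $B$ with $|B|\ge2$, choose two further nodes $B^-,B^+$, the *brackets* of $B$. An ordering is *admissible* if it satisfies the following three conditions.

(4.7) These precedences hold:

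- $z_1\prec z_2\prec z_3$, and $u\prec z_3$, $z_1\prec w$ for all $u\in U$, $w\in W$;
- $z_1\prec e_\tau$, $e'_\tau\prec z_2\prec f'_\tau$ and $f_\tau\prec z_3$ for all $\tau$;
- both $e'_\tau$ and $f_\tau$ precede both $e_\rho$ and $f'_\rho$ whenever $\tau\ne\rho$;
- $B^-$ precedes, and $B^+$ follows, every node of $B$;
- $u\prec e_\tau$ if $u\in U$ lies in no block of test $\tau$, and $f_\tau\prec w$ if $w\in W$ lies in no block of test $\tau$.

(4.8) No node of $U$ lies between $z_1$ and $z_2$, and no node of $W$ lies between $z_2$ and $z_3$. The node $e_\tau$ is not between the brackets of any $I\in\mathcal I_\tau$, and $f_\tau$ is not between the brackets of any $J\in\mathcal J_\tau$.

(4.9) For some $\tau$ both $e_\tau\prec e'_\tau$ and $f'_\tau\prec f_\tau$.

The pairs in (4.9) are the pales of the two fences, and the third item of (4.7) contains their pickets.

*The objective.* Let $\varphi_1(x)$ count the violated precedences in (4.7). Each requirement in (4.8) says that a node $j$ is not between nodes $i,l$ for which (4.7) implies $i\prec l$. Let $\varphi_2(x)$ be the sum of the corresponding terms $x_{ij}+x_{jl}+x_{li}-1$. These terms are nonnegative, and under (4.7) they all vanish exactly if (4.8) holds. Finally let

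$$\varphi_3(x)=2-\sum_\tau(x_{e_\tau e'_\tau}+x_{f'_\tau f_\tau}).$$

Under (4.7), pales of two different tests cannot both be present, since they would close a 4-dicycle. So $\varphi_3\ge0$ in this case, with equality exactly if (4.9) holds. In all cases $\varphi_3\ge2-2T$. Thus the affine function $\varphi=2T\varphi_1+\varphi_2+\varphi_3$ is 0 on admissible orderings and at least 1 on all others. Its coefficients have absolute value at most $3n$, and it involves no pair in $U\times W$.

In an admissible ordering, let $U'$ be the set of nodes of $U$ after $z_2$, and $W'$ the set of nodes of $W$ before $z_2$. Then $w\prec u$ exactly if $u\in U'$ and $w\in W'$. The test $\tau$ in (4.9) satisfies $z_1\prec e_\tau\prec z_2\prec f_\tau\prec z_3$. So $U'$ is the part of $U$ after $e_\tau$, and $W'$ is the part of $W$ before $f_\tau$. By (4.7) and (4.8), both are unions of blocks of test $\tau$. Hence $\sum M_{uw}x_{wu}=M(U',W')=0$.

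It follows that every admissible ordering maximizes

$$\sum M_{uw}x_{uw}-\Big(\sum|M_{uw}|\Big)\varphi(x).$$

Let $a^*$ be the linear part of this function. Then (a) holds for every convex combination $x^0$ of admissible orderings.

*A family of admissible orderings.* Fix a test $\tau$ and subfamilies $\mathcal G\subseteq\mathcal I_\tau$, $\mathcal H\subseteq\mathcal J_\tau$. Let $\bar{\mathcal G},\bar{\mathcal H}$ be their complements in $\mathcal I_\tau,\mathcal J_\tau$, and put $U'=\bigcup\mathcal G$, $W'=\bigcup\mathcal H$. For a family $\mathcal F$ of blocks, let $\mathcal F^-$ and $\mathcal F^+$ be the sets of brackets $B^-$ and $B^+$ of its members. Define

$$\begin{aligned}\pi_\tau(\mathcal G,\mathcal H)=\langle\,&X,\ \mathcal H^-,\ \bar{\mathcal G}^-,\ U\setminus U',\ \bar{\mathcal G}^+,\ z_1,\ e_\tau,\ \mathcal G^-,\ W',\ e'_\tau,\ z_2,\\&f'_\tau,\ U',\ \mathcal H^+,\ f_\tau,\ z_3,\ \bar{\mathcal H}^-,\ W\setminus W',\ \bar{\mathcal H}^+,\ \mathcal G^+,\ Y\,\rangle .\end{aligned}$$

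Here $X$ lists the nodes $e'_\rho,f_\rho$ with $\rho\ne\tau$ and then the brackets $B^-$ of the other tests. The list $Y$ contains the brackets $B^+$ of the other tests, then the nodes $e_\rho,f'_\rho$ with $\rho\ne\tau$, and then any unused nodes. Every other set is listed in increasing order.

Comparison with (4.7)–(4.9) shows that this ordering is admissible. It remains admissible if $U'$ and $U\setminus U'$ are listed in decreasing order.

Let $g_I,g_J\in\{0,1\}$ indicate whether $I\in\mathcal G$ and $J\in\mathcal H$. The set in which a node appears above depends only on the indicator of its own block, if it has one. Take one node from $I$ or its brackets, and one from $J$ or its brackets. Of the nine combinations, only two have a relative order that depends on both indicators:

- $w\prec u$ exactly if $g_I=g_J=1$, for $u\in I$ and $w\in J$;
- $I^+\prec J^-$ exactly if $g_I=g_J=0$.

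So the value of $a^Tx$ on these orderings has the form

$$F_1(\mathcal G)+F_2(\mathcal H)-\sum_{I,J}\big(a(I,J)-a_{I^+J^-}\big)g_Ig_J, \tag{4.10}$$

where $a_{I^+J^-}$ is omitted if $I$ or $J$ is a singleton.

*Fine tests.* For $\tau\le6$, average (4.10) over the increasing and the decreasing listing of $U'$ and $U\setminus U'$. Put $g_u=1$ for $u\in U'$ and $g_u=0$ otherwise. A pair $u,u'\in U$ then contributes $\frac12a_{uu'}(g_{u'}-g_u)$ to (2.2). The average is therefore affine in the $g_u$ for fixed $\mathcal H$. For $\{u\}\in\mathcal I_\tau$ the coefficient of $g_u$ is

$$\beta_u(\mathcal H)=c_u-\sum_Ja(\{u\},J)g_J,$$

where $c_u$ does not depend on $\mathcal H$. The maximum over $\mathcal G$ exceeds the mean over $\mathcal G$ by $\frac12\sum_u|\beta_u(\mathcal H)|$.

Let $x^\tau$ be the mean of all these orderings, over $\mathcal G$, $\mathcal H$ and both listings. Khintchine's inequality states that $\mathbb E|\sum\pm r_j|\ge\|r\|_2/\sqrt2$ for independent random signs, see Szarek (1976). Adding a constant to a symmetric random variable cannot decrease its mean absolute value. Since $|\mathcal J_\tau|\le n$, the slack of $a$ at $x^\tau$ is at least

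$$\frac1{4\sqrt2}\sum_u\Big(\sum_Ja(\{u\},J)^2\Big)^{1/2}\ge\frac{E_\tau(a)}{6\sqrt n}.$$

*All tests.* For each $\tau$, $I\in\mathcal I_\tau$ and $J\in\mathcal J_\tau$, list the four orderings $\pi_\tau(\mathcal G,\mathcal H)$ with $\mathcal G\subseteq\{I\}$, $\mathcal H\subseteq\{J\}$. By (4.10), their slacks sum to at least $|a(I,J)-a_{I^+J^-}|$.

If both blocks have brackets, list two more orderings. Take $\pi_\rho(\emptyset,\emptyset)$ for some $\rho\ne\tau$ and move $I^+,J^-$ directly behind $z_2$, in either order. Both orderings are admissible, and their slacks sum to at least $|a_{I^+J^-}|$.

Add $\pi_1(\emptyset,\emptyset)$, so that the list is not empty. It has at most $6n^2$ entries, counting repetitions. At its mean $x^*$ the slack of $a$ is therefore at least $\sum_\tau E_\tau(a)/(6n^2)$. The point $x^0=\frac17(x^1+\dots+x^6+x^*)$ now satisfies (b). □

For $H\ge1$, let $R_n(H)$ be the polytope defined by all inequalities $a^Tx\le\max_\pi a^Tx^\pi$ with $a\in\mathbb Z^d$ and $\|a\|_\infty\le H$. Already for $H=1$ these include (1.1) and all fence and Möbius ladder inequalities.

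**(4.11) Theorem.** *Let $n$ be large and $m=\lfloor n/128\rfloor$. Let $k,L$ be integers with $1\le k\le L\le m$ and $L\ge4000\log n$, and put $H=2^{\eta kL/3}$. Then some $3kL$-bit vector has rank $\Omega(n^{3/2}kL)$ with respect to $R_n(H)$.*

**Proof.** Take $p_i,q_i$ from (4.3), and put $\Pi=p_1\cdots p_k$, $A=\lfloor m/k\rfloor$ and $B=\lfloor m/L\rfloor$.

*The matrix.* The rows are $u(\alpha,i)$, with $1\le\alpha\le A$ and $-1\le i\le k$. The columns form *chains* $(\beta,\kappa)$, with $1\le\beta\le B$ and $\kappa\in\{0,1\}$. Each chain has columns $w_j,w'_j,\bar w_j$ for $0\le j<L$, with *values* $2^j,2^j,-2^j$. We write $w_j(\beta,\kappa)$ when the chain has to be named.

The entry of $M$ in row $u(\alpha,i)$ and a column of chain $(\beta,\kappa)$ is $\mu_{i\kappa}$ times the value of the column. Here

$$\mu_{00}=\Pi,\qquad\mu_{-1,0}=-\Pi,\qquad\mu_{i1}=-\Pi q_i/p_i\quad(i\ge1),$$

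and all other $\mu_{i\kappa}$ are zero. So $M$ is integral, with entries of absolute value at most $2^{2kL}$.

*The tests.* In each chain consider the sets of the three types

$$\{w_j,\bar w_j\},\qquad\{w'_j,\bar w_j\},\qquad\{w_j,w'_j,\bar w_{j+1}\}.$$

Each has total value zero, and sets of the same type are disjoint. We use $T=k+9$ tests.

(i) There are six fine tests, one for each $\kappa$ and each type. The row blocks are the single rows $u(\alpha,0)$ if $\kappa=0$, and the single rows $u(\alpha,i)$, $i\ge1$, if $\kappa=1$. The column blocks are the sets of the given type in all chains $(\beta,\kappa)$, together with the single columns of all chains $(\beta,1-\kappa)$.

(ii) For each $i=1,\dots,k$ there is a test with row blocks $\{u(\alpha,0),u(\alpha,i)\}$. It has one column block for each $\beta$. This block consists of the $w_j(\beta,1)$ for which $2^j$ occurs in $p_i$, and the $w_j(\beta,0)$ for which $2^j$ occurs in $q_i$.

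(iii) Two tests have the single columns $w_0(\beta,0)$ as column blocks. The row blocks are the sets $\{u(\alpha,0),u(\alpha,-1)\}$ in the first and $\{u(\alpha+1,0),u(\alpha,-1)\}$ in the second. A last test has the single rows $u(\alpha,0)$ as row blocks and the sets $\{w_0(\beta+1,0),\bar w_0(\beta,0)\}$ as column blocks.

In every case $M(I,J)=0$. For (ii) this is the identity $\mu_{00}q_i+\mu_{i1}p_i=0$. We have $|U|+|W|\le9m$, $T\le10m$ and $N\le38m$, so (4.6) applies. It yields $x^0$ and $a^*$ with $\|a^*\|_\infty\le3n^32^{2kL}<2^{3kL}$.

*A gap in the possible coefficients.* Let $v$ be the signed unit vector for which $a^Tv$ is the entry of $a$ in row $u(1,0)$ and column $w_0(1,0)$. Put $\Gamma=\eta m^2/(336\sqrt n)$, which is $\Theta(n^{3/2})$. We claim that every integral $a$ with $\sigma(a)<\Gamma$ satisfies

$$|a^Tv|\le126n^2\sigma(a)\qquad\text{or}\qquad|a^Tv|>H^3/2. \tag{4.12}$$

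Let $\Delta=\sum_\tau E_\tau(a)$. By (4.6)(b),

$$\Delta\le42n^2\sigma(a)\le\tfrac12n^{10}\le\tfrac12\,2^{\eta L}\le\tfrac12H^3.$$

To each pair $(\alpha,\beta)$ we attach sequences $y^0,\dots,y^k$. Let $y^0_j$ be the entry of $a$ in row $u(\alpha,0)$ and column $w_j(\beta,0)$. For $i\ge1$, let $y^i_j$ be its entry in row $u(\alpha,i)$ and column $w_j(\beta,1)$.

Fix one of these sequences $y$. Let $r^1_j,r^2_j,r^3_j$ be the sums of its row of $a$ over the sets of the three types in its chain. Then

$$y_{j+1}-2y_j=r^1_{j+1}-r^3_j+r^2_j-r^1_j.$$

So the sum of $\operatorname{df}(y)$ over all sequences and all pairs is at most

$$2\sum_{\tau\le6}E_\tau(a)\le84\sqrt n\,\Gamma=\eta m^2/4\le\eta kL\cdot AB.$$

Hence some pair $(\alpha,\beta)$ satisfies the first condition in (4.4). We fix this pair and note also that $\operatorname{df}(y^0)\le2\Delta$.

Its block sum in the $i$-th test of (ii) equals $y^i[p_i]+y^0[q_i]$ plus some entries of $a$. Each of these entries is a separate block sum in (i). Thus $|y^i[p_i]+y^0[q_i]|\le\Delta$, and (4.4) holds. By (4.3), either $|y^0_0|\le2\Delta$ or $|y^0_0|>H^3$.

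Finally, pass from $(1,1)$ to $(\alpha,1)$ and then to $(\alpha,\beta)$ in unit steps. Each step changes $y^0_0$ by the difference of two block sums from (i) and (iii), and no block sum is used twice. Therefore $|y^0_0-a^Tv|\le\Delta$, and (4.12) follows.

*Conclusion.* Put $\varepsilon_0=1/H$ and $\varepsilon_1=1/H^2$. Note that $H\ge n^{10/3}\ge\max\{126n^2,2\Gamma\}$. For $\varepsilon\in[\varepsilon_1,\varepsilon_0]$, the first case of (4.12) gives $\varepsilon|a^Tv|\le\sigma(a)$, and the second gives $\varepsilon|a^Tv|>\Gamma$. So the hypothesis of (4.1) holds.

Let $a$ be integral with $\|a\|_\infty\le H$. If $\sigma(a)\ge\Gamma$, then $\varepsilon_0a^Tv\le1\le\sigma(a)$. Otherwise the first case of (4.12) must hold, and again $\varepsilon_0a^Tv\le\sigma(a)$. Thus $x^0+\varepsilon_0v\in R_n(H)$.

By (4.1), the point $x^0+\varepsilon_1v$ survives $\lfloor\frac\Gamma2\ln H\rfloor=\Omega(n^{3/2}kL)$ rounds. Since $\sigma(a^*)=0$ and $a^{*T}v=\Pi>0$, this point has a larger value under $a^*$ than every ordering. □

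We can now collect our results.

**(4.13) Theorem.** *There are constants $c,C>0$ such that the following hold for all large $n$ and all integers $b\ge1$, where $\bar b=\min\{b,n^2\}$.*

(a) *Every $b$-bit vector has rank at most $Cn^{3/2}\bar b$.*

(b) *All but a fraction $e^{-n}$ of the tournaments on $n$ nodes have rank at least $cn^{3/2}$.*

(c) *If $b\ge C\log n$, then some $b$-bit vector has rank at least $cn^{3/2}\bar b$, even with respect to $R_n(2^{c\bar b})$.*

(d) *Every rational polytope $Q$ with $R_n(2^{cn^2})\subseteq Q\subseteq R_n$ has Chvátal rank $\Theta(n^{7/2})$. This includes $R_n$ and the relaxation given by all the inequalities of Grötschel, Jünger and Reinelt (1985).*

**Proof.** Part (a) follows from (3.4) and (3.5), and (b) is contained in (4.2). For (c), put $b'=\min\{\lfloor b/3\rfloor,m^2\}$, $L=\min\{b',m\}$ and $k=\lfloor b'/L\rfloor$. For large $C$ and $n$ these satisfy the assumptions of (4.11), and $b'/2\le kL\le b'$. Since closures preserve inclusion, (d) follows from (3.5) and from (c) with $b=n^2$. □

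## 5. Final remarks

Theorem (4.13) also gives the speed at which the closures converge. Let $g(t)$ be the largest amount by which the maximum of $a^Tx$ over $R_n^{(t)}$ exceeds the true optimum, among real $a$ with $\|a\|_\infty\le1$. For suitable constants $c',C'>0$,

$$g(t)=2^{-\Theta(t/n^{3/2})}\qquad\text{whenever }\ C'n^{3/2}\log n\le t\le c'n^{7/2}.$$

For the upper bound, take $b=\lfloor t/(Cn^{3/2})\rfloor$ and round $2^{b-1}a$ by (2.5). The rounded vector is solved after $t$ rounds, so (3.2) gives $g(t)\le3\gamma2^{1-b}$. For the lower bound, (4.13)(c) gives a $b$-bit vector of rank greater than $t+1$ with $b=O(t/n^{3/2})$. Its gap after $t$ rounds is at least 1, so $g(t)\ge2^{-b}$.

The lower bound $\Omega(n^{7/2})$ carries over to the dicycle relaxation of the acyclic subgraph polytope of the complete digraph. The equations $x_{ij}+x_{ji}=1$ define a face of that relaxation to which (4.13)(d) applies, and by (2.1) a face never has larger rank than the polytope.

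One range of weights remains open. If $b$ tends to infinity but stays below $C\log n$, we only know that the largest rank of a $b$-bit vector lies between $cn^{3/2}$ and $Cbn^{3/2}$. Our constants are far too large to say anything about input–output tables of practical size. The vectors in (4.11) also depend on the random choice made in (4.3), and it would be interesting to have an explicit family of facets of rank $\Theta(n^{7/2})$.
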